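# A Heisenberg Limit on Oscillation Lifetimes for Lindblad Dynamics with a Unique Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional Lindblad generator with a unique steady state has no undamped oscillations. We determine how weakly damped its oscillations can be. If the steady state has full rank and largest eigenvalue $p$, we prove that the spectral gap is at least $sp^2/200$. Here $s$ is the singular-value gap, which measures how fast time averages converge. No symmetry or detailed balance is assumed. In dimension $n$, oscillations can therefore outlive the time $1/s$ by a factor of order at most $n^2$. An explicit model attains this order, whereas for unital generators the optimal order is $n$. We deduce a trace-norm mixing bound for every generator with a unique steady state, and a constraint on the spectrum of every Lindblad generator. Finally, for generators with a full-rank steady state and $m$ irreducible blocks, we show that the structure of the center manifold extends to an explicit strip of the left half-plane. The strip contains at most $m^2$ eigenvalues, and the frequencies of sufficiently slow modes add up to within a constant multiple of their damping rates.

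## 1 Introduction

The long-time behavior of a Markovian open quantum system is carried by the *center manifold* of its Lindblad generator, the span of the eigenoperators with purely imaginary eigenvalue. Grigoletto, Sarlette, Ticozzi and Viola [1] use the algebraic structure of this space to build completely positive reduced models, and treat weakly damped oscillations by perturbing a generator whose center manifold is nontrivial. They also recall a rigidity property of continuous time: undamped oscillations require at least two steady states [2].

This property says nothing about a mode whose damping is small but nonzero. Such modes do coexist with a unique steady state, for instance in finite-size boundary time crystals and quantum limit cycles [3, 4]. We therefore ask: *if the steady state is robustly unique, how long can an oscillation last?* Equivalently, how long-lived must an oscillation be before it forces a second, nearly stationary operator, as the perturbative picture of [1] presupposes?

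Answers are known for special classes. A qubit obeys $T_2\le 2T_1$ [5, 6]. The known extension of this relation to $n$ levels bounds the fastest decay rate by a fraction of the sum of all rates [7], and does not control the slowest one. For classical chains on $n$ states, the Dmitriev–Dynkin theorem gives $|\mathrm{Re}\,\lambda|\ge|\lambda|\sin(\pi/n)$ for every eigenvalue [8]. This fails for quantum systems, since a Hamiltonian can raise frequencies without adding damping. The closest earlier result concerns Davies generators. Answering a question of Temme [9], Basso et al. [10] show that their gap is at least $1/(2D)$ times the gap in the zero-frequency sector, where $D$ is the length of the longest arithmetic progression of energies. Their proof relies on detailed balance and on an exact splitting into frequency sectors. Other recent work bounds the spectrum in terms of jump rates [11], or for strongly driven ensembles [12]. Quadratic quantum advantages of the kind found below are known for the accuracy of ticking clocks [13, 14] and the coherence of laser beams [15]. Those results concern an emitted signal rather than the relaxation of a general generator.

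Our contribution has two parts.

(i) For an arbitrary generator with a unique full-rank steady state, we bound the damping at *every* frequency by two zero-frequency quantities: the singular-value gap and the largest eigenvalue of the steady state. The resulting dependence on the dimension is quadratic, and it is optimal up to a constant. For unital generators it improves to a linear one, which is also optimal.

(ii) For several steady states, one of them of full rank, we prove a quantitative version of the structure theorem for the center manifold. It covers all sufficiently long-lived modes and needs no unperturbed reference generator.

The proofs begin by comparing a mode with its operator modulus. This idea comes from Perron–Frobenius theory [16] and is used quantitatively in [10]. The main new step writes the steady state as an exact mixture of states with a well-defined phase, and follows each of them for one period.

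Section 2 introduces the relevant time scales. Section 3 states the bounds for a unique steady state and presents a model that attains them. Section 4 treats several steady states, and Section 5 concludes. Two appendices contain the technical lemmas and the proofs.

## 2 Steady states and their time scales

### 2.1 Setting

Let $\mathcal H\simeq\mathbb C^n$ with $n\ge2$, and let $\mathfrak B(\mathcal H)$ be the space of operators on $\mathcal H$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $\langle\xi,\eta\rangle=\mathrm{tr}(\xi^\dagger\eta)$. A Lindblad generator has the form
$$\mathcal L(\rho)=-i[H,\rho]+\sum_k\Big(L_k\rho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho\}\Big).$$

If $\mathcal L$ has a unique steady state $\sigma$, it is invertible on traceless operators. We then set
$$p\equiv\|\sigma\|\ge 1/n,\qquad \Delta\equiv\min\{-\mathrm{Re}\,\lambda:\ \lambda\in\mathrm{sp}(\mathcal L),\ \lambda\ne0\}.$$

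If $\sigma$ also has full rank, we represent observables in the usual Kubo–Martin–Schwinger (KMS) form:
$$\hat X\equiv\Gamma(X)\equiv\sigma^{1/4}X\sigma^{1/4},\qquad \mathcal G\equiv\Gamma\mathcal L^\dagger\Gamma^{-1},\qquad \mathcal S_t\equiv e^{t\mathcal G},\qquad\Omega\equiv\sigma^{1/2}. \tag{1}$$
The generators $\mathcal G$ and $\mathcal L$ have the same spectrum. The maps $\mathcal S_t$ and $\mathcal S_t^\dagger$ are completely positive and fix $\Omega$. Thus $\mathcal S_t^\dagger\mathcal S_t$ is a positive map with a positive definite fixed point, and has spectral radius one. It follows that $\mathcal S_t$ is a contraction for $\|\cdot\|_2$, and that $\mathrm{Re}\langle\xi,\mathcal G\xi\rangle\le0$ for all $\xi$.

### 2.2 Two measures of uniqueness

**Definition 1.** Let $\mathcal L$ have a unique steady state $\sigma$. Its *ergodic time* is
$$\tau\equiv\max\big\{\|\delta\|_1/\|\mathcal L\delta\|_1:\ \delta=\delta^\dagger\ne0,\ \mathrm{tr}\,\delta=0\big\}.$$
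If $\sigma$ has full rank, its *singular-value gap* is
$$s\equiv\min\{\|\mathcal G\xi\|_2:\ \xi\perp\Omega,\ \|\xi\|_2=1\}.$$

Both quantities measure how close $\mathcal L$ comes to having a second stationary operator, and both control time averages. For example, applying $\mathcal L$ to the average of a trajectory gives
$$\Big\|\frac1T\int_0^Te^{t\mathcal L}(\rho)\,dt-\sigma\Big\|_1\le\frac{2\tau}{T}. \tag{2}$$
The singular-value gap is studied for classical chains in [17], and gives lower bounds on quantum relaxation times in [18]. An upper bound on relaxation times is less obvious, since a fast oscillation averages out whether or not it is damped.

**Lemma 1 (Comparison of time scales).** *If the steady state is unique and has full rank, then $s\ge1/(5\tau)$.*

All statements in the main text are proved in Appendix B.

## 3 Oscillations with a unique steady state

### 3.1 The lifetime bound

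**Theorem 1 (Lifetime bound).** *Let $\mathcal L$ be a Lindblad generator with a unique steady state, of full rank. Then:*

1. *For all $\omega\in\mathbb R$ and $\xi\perp\Omega$,*
$$\|(\mathcal G-i\omega)\xi\|_2\ge\frac{sp^2}{200}\,\|\xi\|_2 .$$
2. *The spectral gap satisfies*
$$\Delta\ge\frac{sp^2}{200}\ge\frac{s}{200\,n^2}.$$
3. *For all $t\ge0$ and $\xi\perp\Omega$, we have $\|\mathcal S_t\xi\|_2\le e^{\pi/2}e^{-sp^2t/200}\|\xi\|_2$.*

The first statement says that the resolvent at any frequency exceeds the static one by a factor of at most $200/p^2$. This factor does not involve the norm of $\mathcal L$, the dimension, or the smallest eigenvalue of $\sigma$.

**Remark 1 (Long-lived oscillations require mixedness).** The second statement can be read as $\|\sigma\|\le\sqrt{200\Delta/s}$. A Poissonian steady state with large mean $\bar n$ has $p^2\approx1/(2\pi\bar n)$. For a finite-dimensional laser model with this value of $p$, we obtain $\Delta\gtrsim s/\bar n$. This is the Schawlow–Townes scaling, obtained without assuming a phase symmetry.

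In terms of the ergodic time, the rank assumption can be dropped and the estimate holds for every initial state.

**Corollary 1 (From time averages to mixing).** *Let $\mathcal L$ have a unique steady state $\sigma$, of any rank. Then $\Delta\ge p^2/(1000\tau)$. Moreover, for every state $\rho$ and every $t\ge0$,*
$$\|e^{t\mathcal L}(\rho)-\sigma\|_1\le2^{\,1-\lfloor t/t_*\rfloor},\qquad t_*\equiv\frac{1000\,\tau}{p^2}\ln(300\sqrt n).$$

For a unique steady state, this is a version of the convergence estimate [1, Lemma 1] with an explicit prefactor. There is also a consequence that involves eigenvalues alone.

**Corollary 2 (Spectral constraint).** *Let $\lambda_1,\dots,\lambda_{n^2-1}$ be the eigenvalues of any Lindblad generator restricted to traceless operators. Then*
$$\min_r|\lambda_r|\le300\,n^4\min_r|\mathrm{Re}\,\lambda_r| .$$

Thus an eigenvalue near the imaginary axis, at any height, forces an eigenvalue near the origin in addition to the trivial one.

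### 3.2 Case study: a measure-and-prepare clock

Consider a ladder with levels $|1\rangle,\dots,|n\rangle$, and define
$$N=\sum_kk|k\rangle\langle k|,\qquad|\theta\rangle=\sum_ke^{ik\theta}|k\rangle,\qquad\sigma=\sum_kw_k|k\rangle\langle k|,\qquad w_k=\frac{2}{n+1}\sin^2\frac{\pi k}{n+1}.$$
The vectors $\sigma^{1/2}|\theta\rangle$ are the sine states familiar from optimal phase estimation [19]. Let the ladder rotate at frequency $\omega$. At unit rate, measure its phase and prepare the sine state with the measured phase:
$$\mathcal L(\rho)=-i\omega[N,\rho]+\Phi(\rho)-\rho,\qquad\Phi(\rho)=\int_0^{2\pi}\frac{d\theta}{2\pi}\,\langle\theta|\rho|\theta\rangle\;\sigma^{1/2}|\theta\rangle\langle\theta|\sigma^{1/2}. \tag{3}$$
One jump resets the populations completely, but disturbs the phase only by an angle of order $1/n$.

**Proposition 1 (Optimality).** *For $\omega\ge3$, the generator (3) has the unique steady state $\sigma$, and*
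$$s=1,\qquad\Delta\le1-\cos\frac{\pi}{n+1}<\frac5{n^2}\le5p^2 .$$
*Moreover, $\tau\to1$ as $\omega\to\infty$ at fixed $n$.*

Hence the infimum of $\Delta/s$ in dimension $n$ lies between $1/(200n^2)$ and $5/n^2$, and the infimum of $\Delta\tau$ is also of order $n^{-2}$. A bound of the form in Corollary 1 requires $t_*\ge(\ln 2)/\Delta$, so our $t_*$ is optimal up to a factor $O(\ln n)$. For $n=2$, the model has $T_2=2T_1$.

### 3.3 Unital generators

The clock above uses a steady state with a shaped spectrum. With a flat spectrum, the classical scaling is restored.

**Theorem 2 (Unital generators).** *Suppose that the unique steady state of $\mathcal L$ is $\mathbb 1/n$. Then $\|(\mathcal G-i\omega)\xi\|_2\ge s\|\xi\|_2/(32n)$ for all $\omega\in\mathbb R$ and $\xi\perp\Omega$. In particular, $\Delta\ge s/(32n)$.*

This order is attained by cyclic hopping, with $H=0$ and $L_k=|k+1\rangle\langle k|$ for $k\in\mathbb Z_n$. That generator is normal. Its eigenvalues are $e^{2\pi ir/n}-1$ on diagonal matrices and $-1$ on off-diagonal ones, so $\Delta/s=\sin(\pi/n)$ for $n\ge6$.

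## 4 Several steady states

### 4.1 Block structure

We now drop uniqueness and assume, as in [1], that some steady state has full rank. Then $\ker\mathcal L^\dagger$ is the commutant of $\{H,L_k,L_k^\dagger\}$ [20]. Choose minimal projections $P_1,\dots,P_m$ of this algebra with sum $\mathbb 1$. Each block
$$\mathfrak B_{ij}\equiv P_i\,\mathfrak B(\mathcal H)P_j$$
is invariant under $\mathcal L$ and $\mathcal L^\dagger$. The restriction of $\mathcal L$ to $\mathfrak B_{ii}$ has a unique steady state $\sigma_i$, which has full rank on $P_i\mathcal H$.

Let $p_i=\|\sigma_i\|$ and $\Omega_i=\sigma_i^{1/2}$. Let $s_i$ be the singular-value gap of the restriction to $\mathfrak B_{ii}$, with $s_i=\infty$ if $P_i$ has rank one. In this section and in Appendix A, $s$ denotes any finite number with $0<s\le\min_is_i$. We define $\Gamma$, $\mathcal G$ and $\mathcal S_t$ by (1), with $\sum_i\sigma_i$ in place of $\sigma$. The maps $\mathcal S_t$ are again completely positive contractions.

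### 4.2 A robust center manifold

Coherences between different blocks may now decay arbitrarily slowly, as weak dephasing of a qubit shows. The number and form of such modes are nevertheless constrained.

**Theorem 3 (Structure of long-lived modes).** *Let $\mathcal L$ have a full-rank steady state. Then:*

1. *On each block $\mathfrak B_{ij}$, the generator $\mathcal L^\dagger$ has at most one eigenvalue, counted with algebraic multiplicity, such that*
$$-\mathrm{Re}\,\lambda<10^{-5}\,s\max(p_i,p_j)^2 .$$
*In particular, $\mathcal L$ has at most $m^2$ eigenvalues with $-\mathrm{Re}\,\lambda<10^{-5}s/n^2$.*

2. *Let $X\in\mathfrak B_{ij}$ satisfy $\mathcal L^\dagger X=(-\gamma+i\omega)X$ and $\|\hat X\|_2=1$. There is a partial isometry $U\in\mathfrak B_{ij}$ with*
$$\|\hat X-\hat U\|_2\le\sqrt{8\gamma/s},\qquad\|\Omega_i-U\Omega_jU^\dagger\|_2\le4\sqrt{\gamma/s}.$$

3. *Let $\lambda_1$ and $\lambda_2$ be eigenvalues of $\mathcal L^\dagger$ on $\mathfrak B_{ij}$ and $\mathfrak B_{jk}$, and suppose that $\gamma\equiv-\mathrm{Re}(\lambda_1+\lambda_2)\le10^{-7}s$. Then $\mathcal L^\dagger$ has an eigenvalue $\lambda_3$ on $\mathfrak B_{ik}$ with*
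$$|\lambda_3-\lambda_1-\lambda_2|\le2000\,\gamma .$$

At zero damping, these statements say that the undamped modes are partial isometries between blocks, at most one for each pair, with additive frequencies. This is the structure behind the unitary reduced dynamics of [1, Theorem 1]. By Proposition 1, the width of the strip in the first statement is optimal up to a constant.

**Remark 2 (Harmonics).** The last two statements do not involve $n$ or the $p_i$. For $m=1$, the third shows that every mode damped much more slowly than $s$ has a second harmonic with comparable or smaller damping.

## 5 Conclusions and outlook

We have made quantitative the fact that a unique steady state excludes persistent oscillations. An oscillation can outlive the convergence of time averages only if the steady state is highly mixed, and the largest possible ratio of the two time scales is of order $n^2$. Beyond that ratio, slow damping forces a second, nearly stationary operator.

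We have not optimized the constants. We do not know whether the logarithm in Corollary 1 can be removed. The best exponent in Corollary 2 is also open: it is at most $4$, and the model (3) shows that it is at least $2$. Since the first statement of Theorem 1 does not involve the dimension, an extension to unbounded bosonic generators is a natural next question.

## Appendix A. Mathematical complements

We work in the setting of Section 4.1, which contains that of Theorem 1 as the case $m=1$.

### A.1 Time averages and defects

For $\nu>0$ and $\omega\in\mathbb R$, define
$$\mathcal A_{\nu,\omega}\equiv\nu(\nu+i\omega-\mathcal G)^{-1}=\int_0^\infty\nu e^{-(\nu+i\omega)t}\mathcal S_t\,dt,\qquad\mathcal E_{\nu,\omega}\equiv\mathcal I-\mathcal A_{\nu,\omega},$$
where $\mathcal I$ is the identity map. Each $\mathcal A_{\nu,\omega}$ is a contraction. We omit the subscripts when they are clear.

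**Lemma 2 (Averages).**

(a) *Both $\|\mathcal E\xi\|_2^2$ and $\|\mathcal E^\dagger\xi\|_2^2$ are at most $\mathrm{Re}\langle\xi,\mathcal E\xi\rangle$. In particular, $\mathcal E$ is a contraction.*

(b) *$\|\mathcal E\xi\|_2\le\|(\mathcal G-i\omega)\xi\|_2/\nu$.*

(c) *If $\nu\le s$ and $\xi\in\mathfrak B_{ii}$, then $\mathrm{Re}\langle\xi,\mathcal A_{\nu,0}\xi\rangle\le\frac12\big(\|\xi\|_2^2+|\langle\Omega_i,\xi\rangle|^2\big)$.*

*Proof.* We have $\nu\mathcal E=(i\omega-\mathcal G)\mathcal A=\mathcal A(i\omega-\mathcal G)$, which gives (b). With $\eta=\mathcal A\xi$,
$$\mathrm{Re}\langle\xi,\mathcal E\xi\rangle-\|\mathcal E\xi\|_2^2=\mathrm{Re}\langle\eta,\mathcal E\xi\rangle=-\mathrm{Re}\langle\eta,\mathcal G\eta\rangle/\nu\ge0 .$$
The same computation applies to the adjoint, which proves (a).

For (c), the map $\mathcal A_{\nu,0}$ fixes $\Omega_i$ and preserves its orthogonal complement, so we may assume $\xi\perp\Omega_i$. Then $\|\mathcal E\xi\|_2=\|\mathcal G\eta\|_2/\nu\ge\|\eta\|_2$. Since $\xi=\eta+\mathcal E\xi$,
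$$2\,\mathrm{Re}\langle\xi,\eta\rangle-\|\xi\|_2^2=\|\eta\|_2^2-\|\mathcal E\xi\|_2^2\le0.\qquad\square$$

For $W\in\mathfrak B_{ij}$ with $\|W\|\le1$, Hölder's inequality gives $\|\hat W\|_2\le1$. We define the *defect*
$$d_{\nu,\omega}(W)\equiv\big|1-\langle\hat W,\mathcal A_{\nu,\omega}\hat W\rangle\big| .$$
It is small when $W$ behaves like a unitary that rotates at frequency $\omega$ for a time $1/\nu$.

**Lemma 3 (Rounding a mode).** *Let $\xi\in\mathfrak B_{ij}$ satisfy $\|\xi\|_2=1$ and $\|(\mathcal G-i\omega)\xi\|_2\le\varepsilon$. Write its polar decomposition as $\xi=Ua=bU$, with $a=(\xi^\dagger\xi)^{1/2}$ and $b=(\xi\xi^\dagger)^{1/2}$. Then*
$$\kappa\equiv\|a-\Omega_j\|_2^2+\|b-\Omega_i\|_2^2\le8\varepsilon/s,$$
*and both $\|U\Omega_j-\xi\|_2^2$ and $\|\hat U-\xi\|_2^2$ are at most $\kappa$. For every $\nu>0$,*
$$d_{\nu,\omega}(U)\le\frac{8\varepsilon}s+\bigg(\sqrt{\frac\varepsilon\nu}+\sqrt{\frac{8\varepsilon}s}\bigg)^2. \tag{4}$$
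*In particular, $d_{s/9,\,\omega}(U)\le42\,\varepsilon/s$.*

*Proof.* The block matrices
$$\begin{pmatrix}b&\xi\\ \xi^\dagger&a\end{pmatrix},\qquad\begin{pmatrix}b&-e^{i\omega t}\xi\\-e^{-i\omega t}\xi^\dagger&a\end{pmatrix}$$
are positive semidefinite. Apply $\mathcal S_t$ entrywise to the first, and take the inner product with the second. Complete positivity gives
$$2\,\mathrm{Re}\big[e^{-i\omega t}\langle\xi,\mathcal S_t\xi\rangle\big]\le\langle a,\mathcal S_ta\rangle+\langle b,\mathcal S_tb\rangle .$$
Put $x=\langle\Omega_j,a\rangle$ and $y=\langle\Omega_i,b\rangle$, both in $[0,1]$. Integrating against $se^{-st}dt$ and using Lemma 2(b,c), we obtain
$$2(1-\varepsilon/s)\le1+\tfrac12(x^2+y^2).$$
Therefore $\kappa=2(2-x-y)\le2(2-x^2-y^2)\le8\varepsilon/s$.

Since $\xi=Ua=bU$, we have $\|U\Omega_j-\xi\|_2^2+\|\Omega_iU-\xi\|_2^2\le\kappa$. In eigenbases of $\sigma_i$ and $\sigma_j$, each entry of $\hat U$ lies on the segment between the corresponding entries of $U\Omega_j$ and $\Omega_iU$. Its squared distance from the entry of $\xi$ is thus at most the sum of the squared distances of the two endpoints. Hence $\|\hat U-\xi\|_2^2\le\kappa$.

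Next consider the nonnegative quadratic form
$$F(\eta,\zeta)=\|\eta\|_2^2+\|\zeta\|_2^2-2\,\mathrm{Re}\langle\eta,U\zeta U^\dagger\rangle .$$
It vanishes at $(b,a)$, so it is invariant under translation by $(b,a)$. Thus
$$0\le2\big(1-\|\hat U\|_2^2\big)=F(\Omega_i,\Omega_j)=F(\Omega_i-b,\Omega_j-a)\le2\kappa .$$

Finally, $|\langle\xi,\mathcal E\xi\rangle|\le\varepsilon/\nu$ by Lemma 2(b). Expanding $\hat U=\xi+(\hat U-\xi)$ and using Lemma 2(a) gives
$$|\langle\hat U,\mathcal E\hat U\rangle|\le\big(\sqrt{\varepsilon/\nu}+\sqrt\kappa\big)^2 .$$
Since $1-\langle\hat U,\mathcal A\hat U\rangle=1-\|\hat U\|_2^2+\langle\hat U,\mathcal E\hat U\rangle$, this proves (4). The last claim follows from $8+(3+\sqrt8)^2<42$. $\square$

### A.2 A rotating phase forces a mixed steady state

**Lemma 4 (Mixedness).** *If $W\in\mathfrak B_{ii}$, $\|W\|\le1$ and $\omega\ne0$, then for every $\nu>0$,*
$$p_i^2\le2\,e^{2\pi\nu/|\omega|}\,d_{\nu,\omega}(W).$$

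*Proof.* We work on $P_i\mathcal H$, drop the index $i$, and write $d=d_{\nu,\omega}(W)$. The operator
$$Y=\int_0^\infty\nu e^{-(\nu+i\omega)t}e^{t\mathcal L^\dagger}(W)\,dt$$
satisfies $\|Y\|\le1$ and $\hat Y=\mathcal A\hat W$. Since $\langle\hat W,\hat Y\rangle=\mathrm{tr}(W^\dagger\Omega Y\Omega)$, we have $\|\Omega Y\Omega\|_1\ge1-d$.

*Decomposing the steady state.* Choose a unitary $V$ with $\mathrm{tr}(V^\dagger\Omega Y\Omega)=\|\Omega Y\Omega\|_1$, and let $V=\sum_le^{i\theta_l}\Pi_l$ be its spectral decomposition. Define probabilities $q_l$ and states $\rho_l$ by $q_l\rho_l=\Omega\Pi_l\Omega$, and put $\rho_l(t)=e^{t\mathcal L}(\rho_l)$. Then
$$\sum_lq_l\rho_l(t)=\sigma\qquad\text{for all }t\ge0. \tag{5}$$
The phase errors
$$y_l(t)\equiv1-\mathrm{Re}\big[e^{-i(\theta_l+\omega t)}\,\mathrm{tr}(\rho_l(t)Y)\big]$$
satisfy $\sum_lq_ly_l(0)=1-\|\Omega Y\Omega\|_1\le d$.

*Following the phases.* By the definition of $Y$,
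$$y_l(t)=e^{\nu t}\int_t^\infty\nu e^{-\nu u}\Big(1-\mathrm{Re}\big[e^{-i(\theta_l+\omega u)}\,\mathrm{tr}(\rho_l(u)W)\big]\Big)du .$$
The integrand is nonnegative, so $y_l(t)\le e^{\nu t}y_l(0)$.

*Averaging over one period.* For $x>0$, let
$$B_\theta=(1+x)\mathbb 1-\tfrac12\big(e^{-i\theta}Y+e^{i\theta}Y^\dagger\big)>0 .$$
Any state $\rho$ and any $B>0$ satisfy $\rho\le\mathrm{tr}(\rho B)B^{-1}$, because $B^{1/2}\rho B^{1/2}$ is bounded by its trace. With $T=2\pi/|\omega|$, it follows that
$$\rho_l(t)\le\big(x+e^{\nu T}y_l(0)\big)B_{\theta_l+\omega t}^{-1},\qquad0\le t\le T. \tag{6}$$
We also have
$$\int_0^{2\pi}B_\theta^{-1}\frac{d\theta}{2\pi}\le\frac{\mathbb 1}{\sqrt{x^2+2x}}. \tag{7}$$
Indeed, for unitary $Y$ this is an equality, by the spectral theorem and the scalar integral of $(1+x-\cos\theta)^{-1}$. Every matrix of norm at most one is the midpoint of two unitaries, so operator convexity of the inverse gives (7) in general.

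Average (5) over $[0,T]$ and apply (6) and (7). This yields $p\le(x+e^{\nu T}d)/\sqrt{2x}$. The infimum over $x>0$ is $\sqrt{2e^{\nu T}d}$. $\square$

### A.3 Products of modes

**Lemma 5 (Products).** *Let $W_1\in\mathfrak B_{ij}$ and $W_2\in\mathfrak B_{jk}$ have norm at most one. Then $d_{\nu,-\omega}(W_1^\dagger)=d_{\nu,\omega}(W_1)$, and*
$$d_{\nu,\omega_1+\omega_2}(W_1W_2)^{1/2}\le d_{\nu,\omega_1}(W_1)^{1/2}+d_{\nu,\omega_2}(W_2)^{1/2}.$$

*Proof.* The first claim holds because $\mathcal S_t$ preserves adjoints.

For the second, fix $t$ and let $K_\alpha$ be Kraus operators of $e^{t\mathcal L}$. The tuples $\Psi_i=(K_\alpha\Omega_i)_\alpha$ are unit vectors in $\bigoplus_\alpha\mathfrak B(\mathcal H)$. Let $C_r$ be the contraction acting componentwise by $\zeta\mapsto e^{-i\omega_rt}W_r\zeta W_r^\dagger$. Cyclicity of the trace gives
$$z_1\equiv\langle\Psi_i,C_1\Psi_j\rangle=e^{-i\omega_1t}\langle\hat W_1,\mathcal S_t\hat W_1\rangle .$$
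The numbers $z_2\equiv\langle\Psi_j,C_2\Psi_k\rangle$ and $z_{12}\equiv\langle\Psi_i,C_1C_2\Psi_k\rangle$ are the corresponding expressions for $W_2$ and $W_1W_2$. Now
$$\begin{aligned}|(1-z_{12})-(1-z_1)-(1-z_2)|&=|\langle C_1^\dagger\Psi_i-\Psi_j,\,C_2\Psi_k-\Psi_j\rangle|\\&\le2\sqrt{(1-\mathrm{Re}\,z_1)(1-\mathrm{Re}\,z_2)} .\end{aligned}$$
Integrate against $\nu e^{-\nu t}dt$ and apply the Cauchy–Schwarz inequality. $\square$

**Lemma 6 (Resonances are simple).** *If $\xi_1,\xi_2\in\mathfrak B_{ij}$ are orthonormal and $\|(\mathcal G-i\omega)\xi_r\|_2\le\varepsilon$ for $r=1,2$, then $\varepsilon\ge s/368$.*

*Proof.* Let $U_1,U_2$ be given by Lemma 3, and put $Z=U_1^\dagger U_2\in\mathfrak B_{jj}$. Lemma 5 gives $d_{s/9,\,0}(Z)\le168\varepsilon/s$. Since $\xi_1\perp\xi_2$, Lemma 3 also gives
$$|\langle\Omega_j,\hat Z\rangle|=|\langle U_1\Omega_j,U_2\Omega_j\rangle|\le2\sqrt{8\varepsilon/s}.$$
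By Lemma 2(c), $1-168\varepsilon/s\le\frac12(1+32\varepsilon/s)$, which is the claim. $\square$

## Appendix B. Proofs of the main results

**Proof of Lemma 1.** We use the comparison between $\chi^2$ and trace-norm contraction from [21]. Let $\nu=1/(5\tau)$ and consider the channel $\mathcal R=\nu(\nu-\mathcal L)^{-1}$. For traceless Hermitian $\delta$,
$$\|\mathcal R\delta\|_1\le\tau\|\mathcal L\mathcal R\delta\|_1=\tfrac15\|\mathcal R\delta-\delta\|_1 ,$$
so $\|\mathcal R\delta\|_1\le\|\delta\|_1/4$.

With $\mathcal A=\mathcal A_{\nu,0}=\Gamma\mathcal R^\dagger\Gamma^{-1}$, we have
$$\Gamma\mathcal A\mathcal A^\dagger\Gamma^{-1}=(\Gamma^2\mathcal R^\dagger\Gamma^{-2})\,\mathcal R,$$
and the factor in parentheses is a channel. The largest eigenvalue of $\mathcal A\mathcal A^\dagger$ on $\Omega^\perp$ has a Hermitian eigenvector, whose image under $\Gamma$ is traceless and Hermitian. That eigenvalue is therefore at most $1/4$. Hence $\|(\nu-\mathcal G)\xi\|_2\ge2\nu\|\xi\|_2$ on $\Omega^\perp$, and $s\ge\nu$. $\square$

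**Proof of Theorem 1.** Suppose that a unit vector $\xi\perp\Omega$ has $\varepsilon\equiv\|(\mathcal G-i\omega)\xi\|_2<sp^2/200$. The definition of $s$ gives $|\omega|\ge s-\varepsilon\ge0.995\,s$. For $\nu=s/9$, we then have $e^{2\pi\nu/|\omega|}<2.02$. Lemmas 3 and 4 yield
$$p^2\le2\cdot2.02\cdot42\,\varepsilon/s\le170\,\varepsilon/s<p^2,$$
a contradiction. This proves the first statement.

An eigenvector of $\mathcal G$ with nonzero eigenvalue $\lambda$ is orthogonal to $\Omega$. Taking $\omega=\mathrm{Im}\,\lambda$ proves the second statement.

For the third, we use Wei's form of the Gearhart–Prüss theorem [22, Theorem 1.3]. It states that if $G$ generates a contraction semigroup on a Hilbert space, and $\|(G-i\omega)\xi\|\ge c\|\xi\|$ for all real $\omega$ and all $\xi$, then $\|e^{tG}\|\le e^{\pi/2-ct}$. Apply it to $\mathcal G$ on $\Omega^\perp$. $\square$

**Proof of Corollary 1.** Assume first that $\sigma$ has full rank. The bound on $\Delta$ follows from Theorem 1 and Lemma 1.

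Let $Q$ be the spectral projection of $\sigma$ onto eigenvalues at least $1/(100n)$, so that $\mathrm{tr}[(\mathbb 1-Q)\sigma]\le1/100$. By (2) with $T=100\tau$, there is a time $t_1\le100\tau$ at which $\rho_1=e^{t_1\mathcal L}(\rho)$ satisfies $\mathrm{tr}[(\mathbb 1-Q)\rho_1]\le1/50$. The gentle measurement inequality gives
$$\|\rho_1-\rho'\|_1\le2/\sqrt{50}<0.29,\qquad\rho'\equiv Q\rho_1Q/\mathrm{tr}(Q\rho_1).$$

The vector $\xi=\Gamma^{-1}(\rho'-\sigma)$ is the component of $\Gamma^{-1}\rho'$ orthogonal to $\Omega$, so $\|\xi\|_2\le10\sqrt n$. Hölder's inequality gives $\|\Gamma\eta\|_1\le\|\eta\|_2$ for all $\eta$. By Theorem 1 and Lemma 1,
$$\|e^{t\mathcal L}(\rho')-\sigma\|_1=\|\Gamma\mathcal S_t^\dagger\xi\|_1\le10\sqrt n\;e^{\pi/2}e^{-p^2t/(1000\tau)} .$$
At $t=t_*-t_1\ge1000\tau p^{-2}\ln(250\sqrt n)$, the right side is below $0.2$. Therefore
$$\|e^{t_*\mathcal L}(\rho)-\sigma\|_1\le\tfrac12\qquad\text{for all states }\rho. \tag{8}$$

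For $\sigma$ of arbitrary rank, add $\epsilon\,[\mathrm{tr}(\cdot)\mathbb 1/n-\mathcal I]$ to $\mathcal L$. The new generator has a unique full-rank steady state. Since $\mathcal L$ is invertible on traceless operators, $\sigma$, $\tau$ and $\Delta$ are continuous as $\epsilon\to0$. The gap bound and (8) thus pass to the limit.

Every traceless Hermitian operator is a multiple of a difference of two orthogonal states. By (8), the map $e^{t_*\mathcal L}$ contracts its trace norm by at least a factor of two. Iteration completes the proof. $\square$

**Proof of Corollary 2.** By the same perturbation, we may assume a unique full-rank steady state. Put $\mu=\min_r|\lambda_r|$. On $\Omega^\perp$, the matrix $M=-\mathcal G^{-1}$ has positive semidefinite Hermitian part $M_h$. Let $M_u$ be the strictly triangular part of its Schur form. Then
$$\|M_u\|_2\le\sqrt2\,\|M_h\|_2\le\sqrt2\,\mathrm{tr}\,M_h\le\sqrt2\,(n^2-1)/\mu .$$
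The diagonal part has norm $1/\mu$, so $1/s=\|M\|\le\sqrt2\,n^2/\mu$. Theorem 1 now gives $\mu\le200\sqrt2\,n^4\Delta$. $\square$

**Proof of Proposition 1.** Let $\mathfrak D_r$ be the span of the operators $|k+r\rangle\langle k|$. These spaces are mutually orthogonal and invariant under $\Gamma$. Carrying out the integral in (3) gives
$$\Phi(|k+r\rangle\langle k|)=\sum_l\sqrt{w_{l+r}w_l}\;|l+r\rangle\langle l| ,$$
so they are also invariant under $\mathcal L$ and $\mathcal G$.

On $\mathfrak D_0$, we have $\mathcal L(\rho)=\mathrm{tr}(\rho)\sigma-\rho$, and hence $\mathcal G=-\mathcal I$ on $\mathfrak D_0\cap\Omega^\perp$. For $r\ne0$, the restriction of $\mathcal G$ to $\mathfrak D_r$ is $ir\omega-1+\Gamma\Phi^\dagger\Gamma^{-1}$. The last term is a contraction by the argument of Section 2.1, so all singular values on $\mathfrak D_r$ are at least $\omega-2\ge1$. Thus the steady state is unique and $s=1$.

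On $\mathfrak D_1$, the map $\Phi$ has the eigenvalue $\sum_l\sqrt{w_lw_{l+1}}=\cos\frac\pi{n+1}$, which gives the bound on $\Delta$. As $\omega\to\infty$, the inverse of $\mathcal L$ on traceless operators tends to minus the projection onto the diagonal. That projection has induced trace norm one, so $\tau\to1$. $\square$

**Proof of Theorem 2.** Here $\mathcal G=\mathcal L^\dagger$ and $\Omega=\mathbb 1/\sqrt n$. Suppose that a unit vector $\xi\perp\Omega$ has $\varepsilon\equiv\|(\mathcal G-i\omega)\xi\|_2<s/(32n)$. Then $|\omega|\ge31s/32$. Put $X=\sqrt n\,\xi$. By Lemma 3,
$$\|(X^\dagger X)^{1/2}-\mathbb 1\|_2^2\le8n\varepsilon/s<1/4 .$$
All singular values of $X$ therefore exceed $1/2$, and its polar factor $U$ is unitary.

Fix $t=\pi/(n|\omega|)$, and define $E(Z)=\mathrm{Re}\langle Z,Z-e^{-i\omega t}\mathcal S_tZ\rangle$. Then $E(X)\le n\varepsilon t$. The Kraus operators of $e^{t\mathcal L}$ satisfy $\sum_\alpha K_\alpha^\dagger K_\alpha=\sum_\alpha K_\alpha K_\alpha^\dagger=\mathbb 1$. Expanding the squares gives
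$$4E(Z)=\sum_\alpha\big\|[\tilde Z,\tilde K_\alpha]\big\|_2^2,\qquad\tilde Z=\begin{pmatrix}0&Z\\Z^\dagger&0\end{pmatrix},\quad\tilde K_\alpha=\begin{pmatrix}e^{i\omega t}K_\alpha&0\\0&K_\alpha\end{pmatrix}.$$
We have $\tilde U=\mathrm{sign}(\tilde X)$, and the sign function is $2$-Lipschitz on the spectrum of $\tilde X$. Comparing the commutators entrywise in an eigenbasis of $\tilde X$, we get $E(U)\le4E(X)\le4n\varepsilon t$.

For a lower bound, write $U=\sum_le^{i\theta_l}|l\rangle\langle l|$. Then
$$E(U)=\sum_{l,k}M_{lk}\big[1-\cos(\theta_k-\theta_l-\omega t)\big],\qquad M_{lk}=\langle k|e^{t\mathcal L}(|l\rangle\langle l|)|k\rangle .$$
The matrix $M$ is doubly stochastic, and hence a mixture of permutation matrices. For a permutation, let $\varphi_1,\dots,\varphi_n\in[-\pi,\pi]$ represent the angles that occur in this sum. They add up to $-n\omega t\equiv\pi$ modulo $2\pi$, so $\sum_l|\varphi_l|\ge\pi$. Consequently,
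$$\sum_l(1-\cos\varphi_l)\ge\frac2{\pi^2}\sum_l\varphi_l^2\ge\frac2n .$$
Thus $2/n\le4n\varepsilon t$, that is, $\varepsilon\ge|\omega|/(2\pi n)>s/(32n)$. This is a contradiction. $\square$

**Proof of Theorem 3.**

*First statement.* Taking adjoints exchanges $\mathfrak B_{ij}$ and $\mathfrak B_{ji}$, so we may assume $p_j\ge p_i$. Suppose there are two eigenvalues $\lambda_r=-\gamma_r+i\omega_r$, possibly equal, with $\gamma\equiv\max(\gamma_1,\gamma_2)<10^{-5}sp_j^2$. Schur's theorem gives orthonormal $\xi_1,\xi_2\in\mathfrak B_{ij}$ with
$$\mathcal G\xi_1=\lambda_1\xi_1,\qquad\mathcal G\xi_2=\lambda_2\xi_2+h\xi_1 .$$
The Hermitian part of $\mathcal G$ is nonpositive, so $|h|\le2\sqrt{\gamma_1\gamma_2}$. Lemma 6 at the frequency $(\omega_1+\omega_2)/2$ gives $3\gamma+|\omega_1-\omega_2|/2\ge s/368$. Hence $|\omega_1-\omega_2|\ge s/200$.

Now apply Lemma 3 to unit eigenvectors for $\lambda_1$ and $\lambda_2$, with $\nu=s/1296$. By (4), their polar factors satisfy $d_{\nu,\omega_r}(U_r)\le1516\gamma/s$. By Lemma 5,
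$$d_{\nu,\,\omega_2-\omega_1}(U_1^\dagger U_2)\le6064\,\gamma/s .$$
Since $2\pi\nu/|\omega_2-\omega_1|<1$, Lemma 4 gives $p_j^2\le2e\cdot6064\,\gamma/s<p_j^2$, a contradiction. Summing over the $m^2$ blocks gives the count.

*Second statement.* Apply Lemma 3 with $\xi=\hat X$ and $\varepsilon=\gamma$. Since $b=UaU^\dagger$,
$$\|\Omega_i-U\Omega_jU^\dagger\|_2\le\|\Omega_i-b\|_2+\|a-\Omega_j\|_2\le\sqrt{2\kappa}\le4\sqrt{\gamma/s}.$$

*Third statement.* Let $\omega=\mathrm{Im}(\lambda_1+\lambda_2)$ and $\nu=s/9$. Let $W=U_1U_2$ be the product of the polar factors of unit eigenvectors of $\mathcal G$ for $\lambda_1$ and $\lambda_2$. Lemmas 3 and 5 give $d\equiv d_{\nu,\omega}(W)\le84\gamma/s$. It follows that $1-d\le\|\hat W\|_2^2\le1$. The unit vector $w=\hat W/\|\hat W\|_2$ thus satisfies
$$|\langle w,\mathcal Ew\rangle|\le\frac{2d}{1-d}\le\delta\equiv\frac{170\gamma}s\le1.7\cdot10^{-5}.$$
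With respect to $\mathfrak B_{ik}=\mathbb Cw\oplus w^\perp$, write
$$\mathcal E=\begin{pmatrix}e_0&x^\dagger\\y&\mathcal E'\end{pmatrix}.$$
Then $|e_0|\le\delta$. By Lemma 2(a), the vectors $\mathcal Ew$ and $\mathcal E^\dagger w$, and hence $x$ and $y$, have norm at most $\sqrt\delta$.

We claim that $\mathcal E$ has an eigenvalue $z$ on $\mathfrak B_{ik}$ with $|z|\le101\delta$. This is clear if the block is one-dimensional. Otherwise, let $\beta$ be the second smallest singular value of $\mathcal E$ on the block. If $\beta<1$, then on a two-dimensional subspace,
$$\|(\mathcal G-i\omega)\mathcal A\xi\|_2=\nu\|\mathcal E\xi\|_2\le\frac{\nu\beta}{1-\beta}\|\mathcal A\xi\|_2 .$$
Since $\mathcal A$ is invertible, Lemma 6 gives $\beta\ge9/377$. This bound also holds trivially if $\beta=1$.

The map $\mathcal E$ differs from $0\oplus\mathcal E'$ by at most $2\sqrt\delta$ in norm. For $|z|\le101\delta$, the smallest singular value of $\mathcal E'-z$ is therefore at least
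$$9/377-2\sqrt\delta-101\delta>1/100 .$$
Hence $z\mapsto e_0-x^\dagger(\mathcal E'-z)^{-1}y$ maps the disc $|z|\le101\delta$ continuously into itself. By Brouwer's theorem it has a fixed point, which is an eigenvalue of $\mathcal E$ by the Schur complement formula. This proves the claim.

The corresponding eigenvalue of $\mathcal G$ is $\lambda_3=i\omega-\nu z/(1-z)$. It satisfies $|\lambda_3-i\omega|\le1920\gamma$, while $|\lambda_1+\lambda_2-i\omega|=\gamma$. $\square$

## References

[1] T. Grigoletto, A. Sarlette, F. Ticozzi and L. Viola, *Approximate reduced Lindblad dynamics via algebraic and adiabatic methods*, arXiv:2603.11982 (2026).

[2] B. Buča, C. Booker and D. Jaksch, *Algebraic theory of quantum synchronization and limit cycles under dissipation*, SciPost Phys. 12, 097 (2022).

[3] F. Iemini, A. Russomanno, J. Keeling, M. Schirò, M. Dalmonte and R. Fazio, *Boundary time crystals*, Phys. Rev. Lett. 121, 035301 (2018).

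[4] S. Dutta, S. Zhang and M. Haque, *Quantum origin of limit cycles, fixed points, and critical slowing down*, arXiv:2405.08866 (2024).

[5] V. Gorini, A. Kossakowski and E. C. G. Sudarshan, *Completely positive dynamical semigroups of N-level systems*, J. Math. Phys. 17, 821 (1976).

[6] G. Kimura, *Restriction on relaxation times derived from the Lindblad-type master equations for two-level systems*, Phys. Rev. A 66, 062113 (2002).

[7] P. Muratore-Ginanneschi, G. Kimura and D. Chruściński, *Universal bound on the relaxation rates for quantum Markovian dynamics*, arXiv:2409.00436 (2024).

[8] N. Dmitriev and E. Dynkin, *On characteristic roots of stochastic matrices*, Izv. Akad. Nauk SSSR Ser. Mat. 10, 167 (1946).

[9] K. Temme, *Lower bounds to the spectral gap of Davies generators*, arXiv:1305.5591 (2013).

[10] J. Basso, S. Ganguly, A. Sinclair, N. Srivastava, Z. Stier and T.-D. Vuong, *On quantum to classical comparison for Davies generators*, arXiv:2510.07267 (2025).

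[11] D. Chruściński, S. Denisov, W. Tarnowski and K. Życzkowski, *Spectral disks for quantum Markov generators*, arXiv:2611.23556 (2026).

[12] *Collective dissipation-coherence bound in strongly driven open quantum systems*, arXiv:2612.15034 (2026).

[13] M. P. Woods, R. Silva, G. Pütz, S. Stupar and R. Renner, PRX Quantum 3, 010319 (2022).

[14] Y. Yang and R. Renner, *Ultimate limit on time signal generation*, arXiv:2004.07857 (2020).

[15] T. J. Baker, S. N. Saadatmand, D. W. Berry and H. M. Wiseman, *The Heisenberg limit for laser coherence*, Nat. Phys. 17, 179 (2021).

[16] D. E. Evans and R. Høegh-Krohn, *Spectral properties of positive maps on C\*-algebras*, J. London Math. Soc. 17, 345 (1978).

[17] S. Chatterjee, *Spectral gap of nonreversible Markov chains*, arXiv:2310.10876 (2023).

[18] B. Li and J. Lu, *Quantum space-time Poincaré inequality for Lindblad dynamics*, arXiv:2406.09115 (2024).

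[19] V. Bužek, R. Derka and S. Massar, *Optimal quantum clocks*, Phys. Rev. Lett. 82, 2207 (1999).

[20] A. Frigerio, *Stationary states of quantum dynamical semigroups*, Commun. Math. Phys. 63, 269 (1978).

[21] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf and F. Verstraete, *The χ²-divergence and mixing times of quantum Markov processes*, arXiv:1005.2358 (2010).

[22] D. Wei, *Diffusion and mixing in fluid flow via the resolvent estimate*, Sci. China Math. 64, 507 (2021).
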